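# An Elementary Proof of Finite-Time Convergence for the Chance-Constrained Controller State and Reference Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chance-constrained controller state and reference governor (CSRG) of Li, Girard and Kolmanovsky supervises a stable linear closed loop driven by i.i.d. zero-mean Gaussian disturbances. Their main convergence theorem says that the applied reference almost surely reaches an eventually constant command in finite time. It requires a small progress parameter, and an initial reference and final command in the governor's compact convex set of strictly steady-state admissible references. The original proof uses a strong law of large numbers for Markov chains and also assumes a nonsingular steady-state covariance. We give a short proof from first principles, consisting of a lemma about the disturbance alone and a deterministic argument with one feasibility estimate. It needs no nonsingularity assumption and covers a larger range of the progress parameter.

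## 1. Introduction

A reference governor (RG) sits between a command source and a stabilized system, and alters the command when following it would endanger a constraint (Garone et al., 2017). For such a device to be useful, the alteration must be temporary: an admissible constant command should eventually be passed on unchanged.

The controller state and reference governor (CSRG) of McDonough and Kolmanovsky (2015) may also reset the state of a dynamic controller. An RG for chance constraints, with reference convergence in probability, was given by Kalabić et al. (2019). Li et al. (2020) combined the two schemes. Their main convergence result, Proposition 3 of that paper, is almost-sure convergence in finite time, and it is the theorem reproved here.

The difficulty is that Gaussian disturbances keep the state from settling, so the governor might wait forever for an opportunity to move. Li et al. (2020) exclude this with the strong law of large numbers for Markov chains (Meyn and Caines, 1991), applied from the instant of the last reference change. The later analysis of a related governor by Hosseinzadeh et al. (2021, Theorems 8 and 9) also invokes an ergodic theorem. In stochastic model predictive control, Muñoz-Carpintero and Cannon (2019) avoid Markov chain theory and controllability assumptions by a Borel–Cantelli argument. Their argument uses bounded disturbances and a robustly invariant target set, which are not available here.

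This note makes two contributions.

1. We prove the convergence theorem, for both CSRG algorithms, without Markov chains, invariant measures or an ergodic theorem. Probability enters only through the response of the ungoverned system to the disturbance, for which independence and Fatou's lemma suffice.
2. The same proof removes the nonsingularity hypothesis and at least doubles the bound on the progress parameter used in the original proof. An example shows that our bound cannot be enlarged by any constant factor in general.

Sections 2 and 3 recall the system and the governor. Section 4 contains the whole proof. Section 5 gives two examples and a comparison with the original argument, and Section 6 closes the note.

## 2. Problem Statement

Let $x=(x_p,x_u)\in\mathbb R^n$ collect the plant state and the controller state. The closed loop is

$$
\begin{aligned}
x^-(t+1)&=Ax(t)+B_vv(t)+B_ww(t),\\
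y(t)&=Cx(t)+D_vv(t)+D_ww(t),
\end{aligned}
\tag{1}
$$

where $v$ is the applied reference and $w$ is the disturbance. Here $x^-(t)=(x_p(t),x_u^-(t))$ is the state before the governor acts at time $t$, and $x(t)=(x_p(t),x_u(t))$ is the state afterwards. The matrices in (1) are the closed-loop matrices, written with bars in Li et al. (2020).

*Assumption 1:* $A$ has spectral radius less than one.

*Assumption 2:* The vectors $w(t)$, $t\in\mathbb Z_{\ge0}$, are independent with common law $\mathcal N(0,W)$, where $W\succeq0$.

The equilibrium for a constant reference $v$ is $x^*(v)=(I-A)^{-1}B_vv$. The governor is designed from the chance constraints

$$
\mathbb P\{G_i^\top y(t)\le g_i\}\ge\beta_i,\qquad \beta_i\in(0.5,1),\quad i=1,\dots,n_g.
$$

It receives a command $r(t)$ and selects $x_u(t)$ and $v(t)$. We ask whether $v(t)$ reaches the command once the latter stops changing.

## 3. Controller State and Reference Governor

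The set and the algorithms in this section are those of Li et al. (2020), in abbreviated notation.

### 3.1 Maximal output admissible set

For $k\in\mathbb Z_{\ge0}$, define the row vectors

$$
a_{ik}=G_i^\top CA^k,\qquad
b_{ik}=G_i^\top\Big(C\sum_{j<k}A^jB_v+D_v\Big),\qquad
h_i=G_i^\top\big(C(I-A)^{-1}B_v+D_v\big),
$$

where sums start at $j=0$. The mean of $G_i^\top y$, predicted $k$ steps ahead from $x$ with $v$ frozen, is $a_{ik}x+b_{ik}v$. By Assumption 1, $a_{ik}$ and $b_{ik}$ are bounded in $k$.

Let $q_i>0$ be the $\beta_i$-quantile of the standard normal law. For $k\in\mathbb Z_{\ge0}\cup\{\infty\}$, the predicted state covariance and the tightened bounds are

$$
\Sigma(k)=\sum_{j<k}A^jB_wWB_w^\top(A^\top)^j,\qquad
g_{ik}=g_i-q_i\sqrt{G_i^\top\big(C\Sigma(k)C^\top+D_wWD_w^\top\big)G_i}.
$$

The series $\Sigma(\infty)$ converges by Assumption 1. Since $A^k(I-A)^{-1}+\sum_{j<k}A^j=(I-A)^{-1}$ and $\Sigma(k)\preceq\Sigma(\infty)$, we have

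$$
a_{ik}x^*(v)+b_{ik}v=h_iv,\qquad g_{i\infty}\le g_{ik}.
\tag{2}
$$

References are confined to a nonempty compact convex set $\tilde\Omega$ on which $h_iv<g_{i\infty}$ for every $i$. The set $\bigcap_i\tilde\Omega^i$ of Li et al. (2020), when nonempty, has these properties by construction. The admissible set used by the governor is

$$
\tilde{\mathcal O}_\infty=\big\{(x,v):\ v\in\tilde\Omega,\ \ a_{ik}x+b_{ik}v\le g_{ik}\ \text{ for all } i \text{ and all } k\in\mathbb Z_{\ge0}\big\}.
\tag{3}
$$

### 3.2 CSRG algorithms

Fix positive-definite matrices $P,R$ and a progress parameter $\delta>0$. Write $\|v\|_R=\sqrt{v^\top Rv}$, and likewise for $P$. At time $t\ge1$, the governor considers minimizing

$$
J=\|(x_p(t),x_u)-x^*(v)\|_P^2+\|v-r(t)\|_R^2
$$

over $(x_u,v)$ subject to

$$
(x_p(t),x_u,v)\in\tilde{\mathcal O}_\infty,
\tag{4a}
$$

$$
\|v-r(t)\|_R\le\max\{\|v(t-1)-r(t)\|_R-\delta,\ 0\}.
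\tag{4b}
$$

The cost is a strictly convex quadratic and the feasible set is closed and convex, so a unique minimizer exists whenever (4) is feasible.

*Algorithm 1:* If $(x^-(t),v(t-1))\in\tilde{\mathcal O}_\infty$ and (4) is feasible, take the minimizer as $(x_u(t),v(t))$. Otherwise **hold**, that is, set $x(t)=x^-(t)$ and $v(t)=v(t-1)$.

*Algorithm 2:* If $v(t-1)\ne r(t)$ and (4a) can be met with $v=r(t)$, set $v(t)=r(t)$ and let $x_u(t)$ minimize $J$ subject to (4a) with this $v$. Otherwise follow Algorithm 1.

We call any instant at which the hold branch is not taken an **update**. Both algorithms have the following two properties, which are all that the proof uses.

- **(U1)** At an update, $(x_u(t),v(t))$ satisfies (4).
- **(U2)** If $(x^-(t),v(t-1))\in\tilde{\mathcal O}_\infty$ and (4) is feasible, then $t$ is an update.

The definition of the CSRG requires $\delta$ to be sufficiently small. To make this explicit, put

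$$
m_i=\min_{v\in\tilde\Omega}\,(g_{i\infty}-h_iv)>0,\qquad
\gamma_i=\sup_{k\ge0}\|b_{ik}R^{-1/2}\|<\infty .
$$

*Assumption 3:* $\gamma_i\delta<m_i$ for $i=1,\dots,n_g$.

## 4. Theoretical Properties

Consider the response of the ungoverned system to the disturbance,

$$
e(0)=0,\qquad e(t+1)=Ae(t)+B_ww(t).
\tag{5}
$$

This process is never reset and does not depend on the governor. We first show that it keeps returning arbitrarily close to the origin.

**Lemma 1:** Under Assumptions 1 and 2, $\liminf_{t\to\infty}\|e(t)\|=0$ almost surely.

**Proof:** Fix a rational $\varepsilon>0$ and an integer $\ell\ge0$. For $s\ge\ell$, let

$$
E_s=\{\|e(t)\|>2\varepsilon\ \text{ for all }\ \ell\le t\le s\}.
$$

These events decrease to $E=\bigcap_sE_s$. As there are countably many pairs $(\varepsilon,\ell)$, it suffices to show that $\mathbb P(E)=0$.

For $t>s$, the vector

$$
e_s(t)=e(t)-A^{t-s}e(s)=\sum_{j=s}^{t-1}A^{t-1-j}B_ww(j)
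$$

is independent of $E_s$, which depends only on $w(0),\dots,w(s-1)$. It has the law of $\Sigma(t-s)^{1/2}\eta$, where $\eta\sim\mathcal N(0,I_n)$. Choosing $\sigma>0$ with $\Sigma(\infty)\preceq\sigma^2I$, we get

$$
\mathbb P\{\|e_s(t)\|\le\varepsilon\}\ \ge\ p:=\mathbb P\{\sigma\|\eta\|\le\varepsilon\}>0,
$$

and $p$ does not depend on $s$ or $t$.

Now fix $s$. Since $A^{t-s}e(s)\to0$, on $E$ we have $\|e_s(t)\|>\varepsilon$ for all large $t$. Fatou's lemma, applied to indicator functions, therefore gives

$$
\mathbb P(E)\le\liminf_{t\to\infty}\mathbb P\big(E_s\cap\{\|e_s(t)\|>\varepsilon\}\big)\le(1-p)\,\mathbb P(E_s).
$$

Letting $s\to\infty$ yields $\mathbb P(E)\le(1-p)\mathbb P(E)$, so $\mathbb P(E)=0$. ∎

The convergence theorem now follows without any further probability.

**Proposition 1:** Let Assumptions 1–3 hold, and let (1) be governed by Algorithm 1 or 2. Suppose that $v(0)\in\tilde\Omega$ and that $r(t)=r_s\in\tilde\Omega$ for all $t\ge t_s$. Then, almost surely, there is a finite $t_f\ge t_s$ such that $v(t)=r_s$ for all $t\ge t_f$.

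**Proof:** By Lemma 1, we may fix a disturbance sequence with $\liminf_t\|e(t)\|=0$. By (U1), $v(t)\in\tilde\Omega$ for all $t$. After time $t_s$, a hold leaves $\|v(t)-r_s\|_R$ unchanged, while an update either lowers it by at least $\delta$ or makes it zero. It is therefore enough to show that there are infinitely many updates.

Suppose instead that the governor holds at every $t>t_0$, for some $t_0\ge t_s$. Put $v=v(t_0)$ and $z(t)=x(t)-x^*(v)$. From $t_0$ on, $z$ obeys the same recursion as $e$, so

$$
z(t)-e(t)=A^{t-t_0}\big(z(t_0)-e(t_0)\big)\to0 .
\tag{6}
$$

Hence $\liminf_t\|z(t)\|=0$. Since the $a_{ik}$ are bounded, Assumption 3 provides a time $t>t_0$ at which $a_{ik}z(t)\le m_i-\gamma_i\delta$ for all $i$ and $k$. For every $v'\in\tilde\Omega$ with $\|v'-v\|_R\le\delta$, (2) then gives

$$
\begin{aligned}
a_{ik}x(t)+b_{ik}v'&=h_iv+a_{ik}z(t)+b_{ik}(v'-v)\\
&\le(g_{i\infty}-m_i)+(m_i-\gamma_i\delta)+\gamma_i\delta\ \le\ g_{ik}.
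\end{aligned}
\tag{7}
$$

As $x(t)=x^-(t)$, this says that $(x^-(t),v')\in\tilde{\mathcal O}_\infty$ for all such $v'$.

Taking $v'=v$ verifies the first condition in (U2). For the second, take $v'$ on the segment from $v$ to $r_s$ with $\|v'-v\|_R=\min\{\delta,\|v-r_s\|_R\}$. This point lies in $\tilde\Omega$ by convexity and satisfies (4b), so $(x_u^-(t),v')$ is feasible for (4). Thus $t$ is an update, a contradiction. ∎

**Remark 1:** Proposition 1 contains Proposition 3 of Li et al. (2020). That result has the same conclusion and the same hypothesis on the command. It assumes $(x(0),v(0))\in\tilde{\mathcal O}_\infty$, which implies $v(0)\in\tilde\Omega$, and it also assumes that $\Sigma(\infty)$ is nonsingular. Its proof takes "sufficiently small" to mean

$$
\delta\le\min_i\frac{\bar\varepsilon_i}{2\xi_ic},
$$

where $\bar\varepsilon_i>0$ satisfies $h_iv+\bar\varepsilon_i\le g_{i\infty}$ on $\tilde\Omega$, $\xi_i=\sup_k\|b_{ik}\|$, and $\|\cdot\|\le c\|\cdot\|_R$. Since $\bar\varepsilon_i\le m_i$ and $\gamma_i\le\xi_ic$, every such $\delta$ satisfies $\gamma_i\delta\le m_i/2$, and hence Assumption 3.

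**Remark 2:** The exceptional null set is that of Lemma 1, so one null set serves all initial conditions and commands. In particular, $t_s$ and $r_s$ may depend on the disturbance. Moreover, the quantiles enter only through $q_i\ge0$. The proposition therefore also applies to the risk allocation and confidence ellipsoid designs for joint chance constraints in Li et al. (2020), provided $\tilde\Omega$ and $\delta$ meet the conditions of Section 3 for the corresponding $q_i$.

**Remark 3:** The fact in Lemma 1 belongs to the classical recurrence theory of contractive affine recursions (see Peigné and Woess, 2010). Its proof above adapts the independence argument behind Kolmogorov's zero–one law. Splitting off a noise-driven part of the state is also standard. Hosseinzadeh et al. (2021) do so from the start of a holding period, and an error process that is never reinitialized underlies the predictive controller of Hewing et al. (2020). The step towards $r_s$ along a segment, and the counting of steps through (4b), are retained from Li et al. (2020).

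## 5. Examples and Comparison

### 5.1 A controller with a reference prefilter

Suppose that part of the controller state is a prefilter, with nominal dynamics $x_f(t+1)=\lambda x_f(t)+(1-\lambda)v(t)$ and $|\lambda|<1$. The disturbance never enters these dynamics, so the corresponding rows of every $A^jB_w$ vanish and $\Sigma(\infty)$ is singular. The original theorem excludes all such loops, whereas Proposition 1 applies to them under its stated hypotheses.

### 5.2 The bound on the progress parameter

Take scalar states, $W=R=1$, and

$$
x_p(t+1)=v(t),\qquad x_u^-(t+1)=0,\qquad y(t)=v(t)-x_p(t)+w(t).
$$

Impose one constraint, with $G_1=1$ and $g_1=1+q_1$, and let $\tilde\Omega=[0,2]$. Then $h_1=0$, $g_{1k}=1$ for all $k$, $a_{10}=(-1,0)$ and $b_{10}=1$, while $a_{1k}$ and $b_{1k}$ vanish for $k\ge1$. Hence $m_1=\gamma_1=1$ and

$$
\tilde{\mathcal O}_\infty=\{(x,v):\ 0\le v\le2,\ \ v-x_p\le1\}.
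$$

Start from $x(0)=0$ and $v(0)=0$, with $r\equiv2$. For $\delta<1$, Proposition 1 gives convergence. For $\delta>1$, a first update would need $v\le1$ by (4a) and $v\ge\min\{\delta,2\}>1$ by (4b), so both algorithms hold forever. Assumption 3 therefore cannot be relaxed to $\gamma_i\delta<\kappa m_i$ for any constant $\kappa>1$.

### 5.3 Comparison with the original proof

The argument of Li et al. (2020) is shortened in three ways.

First, it shows that the state spends a positive fraction of time near the equilibrium. This requires an ergodic theorem on a continuous state space, together with a nondegenerate invariant measure. The contradiction needs only one late visit, and Lemma 1 supplies such visits directly.

Second, it treats the state after the last reference change as a Gaussian Markov chain. That instant depends on future disturbances and is not in general a stopping time, so this step calls for further justification. Here the probabilistic statement concerns the single process (5), started at time zero. The last update enters only through the algebraic identity (6), which holds for any $t_0$ and any state $x(t_0)$.

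Third, its feasibility argument uses a covering argument for the margins, a lemma giving a uniform ball around the equilibria, and a further estimate for the displaced reference. Here the margins are minima over a compact set, and the single estimate (7) handles both the held and the displaced reference.

## 6. Concluding Remarks

Under Assumptions 1–3, finite-time convergence of the chance-constrained CSRG to a constant command in $\tilde\Omega$ has a short explanation. If the governor held forever, its deviation from equilibrium would approach the ungoverned disturbance response. That response almost surely returns arbitrarily close to zero, and a close enough return forces an update.

This note concerns reference convergence only. It neither uses nor asserts closed-loop satisfaction of the chance constraints. For the difficulties that conditioning on the most recent feasible instant causes in that separate question, see Köhler and Zeilinger (2022, Section IV).
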